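# Source Coding with an Unknown Number of Free Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first $t$ bits of each codeword are free, the best prefix code depends on $t$. We ask how much is lost if one code must serve every $t$. Equivalently, one code must serve every nondecreasing convex penalty of slope at most one. Take a finite-alphabet memoryless source in which some ratio of two letter probabilities has an irrational binary logarithm. We prove that the minimax loss of binary prefix codes tends to $e^{1-e}\log_2e\approx0.2588$ bits per block as the blocklength grows, while the loss of the Huffman code tends to $(\log_2e)/e\approx0.5307$. We also find the asymptotic minimax loss of every other non-uniform finite-alphabet memoryless source. For a single symbol from an arbitrary finite source, the worst-case loss of the Huffman code is exactly $4/5$. With real-valued lengths, the worst-case minimax loss is exactly $e^{1-e}\log_2e$.

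## 1 Introduction

Let $X\sim P$ take values in a finite alphabet $\mathcal X$ of size $n\ge2$, with all probabilities positive. By Kraft's inequality, we may identify a binary prefix code with an integer-valued function $\ell$ satisfying $\sum_x2^{-\ell(x)}\le1$. If the first $t$ bits are free, the cost of $\ell$ and the optimal cost are
$$C_t(\ell)=\mathbb E\big[(\ell(X)-t)_+\big],\qquad L_t=\min_\ell C_t(\ell).$$
Ahmadypour and Gohari [1] introduced this problem and solved it by stopping Huffman's algorithm [2] when $2^t$ nodes remain.

Their encoder needs to know $t$. However, a message may be encoded before the free allowance is known, or encoded once for receivers with different allowances. In general no code is optimal for all of them. For $P=(1,1,1,4)/7$, the lengths $(3,3,2,1)$ are optimal at $t=0$ and lose $2/7$ at $t=2$. The lengths $(2,2,2,2)$ are optimal at $t=2$ and lose $2/7$ at $t=0$.

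We therefore define the *regret* of a code and the *minimax regret* of a source by
$$r_d(\ell)=\max_{t\in\{0,1,2,\dots\}}\big(C_{t+d}(\ell)-L_t\big),\qquad R_d(P)=\min_\ell r_d(\ell).$$
The basic case is $d=0$. An integer $d\ge1$ compensates the uninformed encoder with $d$ spare free bits. We write $\tilde L_t$ and $\tilde R_d$ for the same quantities when both encoders may use *ideal lengths*, that is, real-valued functions satisfying Kraft's inequality. Throughout, $\log$ is to base two.

### 1.1 Coding with convex penalties

Minimizing $\mathbb E\,\varphi(\ell(X))$ for a nonlinear $\varphi$ goes back to Campbell [3]. Baer [4] gives an algorithm for any given convex $\varphi$, and [5] finds ideal lengths for given combinations of the average and the maximum length. In these works the penalty is known. The free-bit costs generate the convex penalties, so $R_0(P)$ is also the price of not knowing $\varphi$ (Remark 3).

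Without the prefix condition, one code minimizes the probability of exceeding every threshold, and there is no such price. Kontoyiannis and Verdú [6] observe that the best prefix code for this criterion depends on the threshold. Shannon and Huffman lengths stay close to $\log(1/P(x))$ (see [7] for the latter), which implies that their regret is bounded. We know of no earlier work that determines either their regret or the minimax regret. Simultaneous approximation of convex objectives is studied for resource allocation in [8]. The regret of code trees when the source is uncertain is studied in [9].

For block codes, Szpankowski [10] found that redundancy behaves differently according to whether the logarithms of probability ratios are rational. The same dichotomy appears here. Our codes round a shifted self-information, as the generalized Shannon code of Drmota and Szpankowski [11] does, but our shift varies with the quantile of the source string.

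### 1.2 The price of an unknown allowance

Let $f_1=f_2=1,\ f_3=2,\dots$ be the Fibonacci numbers, and put
$$\rho_d=e^{1-e2^d},\qquad \pi_d=\rho_d\log e .$$
Call $P$ *irrational* if $\log(P(a)/P(b))$ is irrational for some letters $a,b$. Almost every $P$ is irrational. Let $P^m$ be the law of $m$ independent letters. We prove the following exact values, in bits.

| Quantity | $d=0$ | Every integer $d\ge0$ |
|---|---|---|
| $\lim_m R_d(P^m)$, for irrational $P$ | $0.2587\ldots$ | $\pi_d$ |
| $\lim_m R_d(P^m)$, for non-uniform $P$ whose probability ratios are all integer powers of 2 | $1/4$ | $2^{2-2^{d+2}}$ |
| Limiting regret of Huffman codes for $P^m$, for irrational $P$ | $0.5307\ldots$ | $2^{-d}(\log e)/e$ |
| Supremum over all $P$ of the regret of a Huffman code | $4/5$ | $4/f_{d+5}$ |
| $\sup_P\tilde R_d(P)$ | $0.2587\ldots$ | $\pi_d$ |

The first limit depends on neither the alphabet nor the entropy, and the Huffman code loses more than twice as much. Spare bits widen the gap. The regret of the Huffman code decays exponentially in $d$, whereas the minimax regret decays doubly exponentially: $\pi_1\approx0.017$ and $\pi_2\approx0.00007$.

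Section 2 sets up notation. Section 3 treats a single symbol, and Section 4 treats long blocks.

## 2 Preliminaries

**Definition 1 (Quantile representation).** Label the symbols so that their probabilities satisfy $p_1\le\dots\le p_n$. Put $u_0=0$ and $u_x=p_1+\dots+p_x$, and identify the symbol $x$ with the interval $(u_{x-1},u_x]$. Functions of $X$ then become step functions of a uniform variable $U\in(0,1]$. In particular, the self-information $\imath(x)=\log(1/p_x)$ is nonincreasing. For a real function $\lambda$ on $\mathcal X$, define
$$A_\lambda(s)=\int_0^s(\lambda-\imath)\,du,\qquad s_t=\mathbb P[\imath>t],\qquad D_t=\mathbb E[(\imath-t)_+].$$

Note that $\{\imath>t\}=(0,s_t]$ and $\sum_x2^{-\lambda(x)}=\int_0^12^{\imath-\lambda}du$. We use the notation $C_t(\lambda)$ for every real $\lambda$.

**Lemma 2.** *For all $s\in[0,1]$ we have $C_t(\lambda)\ge\int_0^s(\lambda-t)\,du$. In particular,*
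$$C_t(\lambda)\ge D_t+A_\lambda(s_t).\tag{1}$$
*If $\sum_x2^{-\lambda(x)}\le B$ and $I\subseteq(0,1]$ is an interval of length $s>0$, then*
$$\int_I(\lambda-\imath)\,du\ge s\log(s/B).\tag{2}$$

*Proof.* The first claim holds because $(y)_+\ge y$ and $(y)_+\ge0$. For (2), apply Jensen's inequality to $s^{-1}\int_I2^{\imath-\lambda}du\le B/s$. ∎

**Remark 3.** Let $\varphi$ be nondecreasing and convex on $\{0,1,\dots\}$, with increments at most one. Then $\varphi(l)=\varphi(0)+\sum_{t\ge0}w_t(l-t)_+$, where $w_t\ge0$ and $\sum_t w_t\le1$. Hence
$$\mathbb E\varphi(\ell)-\min_{\ell'}\mathbb E\varphi(\ell')\le\sum_tw_t\big(C_t(\ell)-L_t\big)\le r_0(\ell).$$
Equality holds for one of the penalties $(l-t)_+$. Thus $r_0(\ell)$ is exactly the largest loss of $\ell$ over all such $\varphi$.

## 3 The Single-Symbol Problem

### 3.1 The Huffman code

The weight of a node in a code tree is the total probability of the leaves in its subtree. The cost $C_t$ is the total weight of the internal nodes of depth at least $t$.

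We use [1, Theorem 5] and its proof in the following form: $L_t$ is the total weight of the first $(n-2^t)_+$ nodes created by Huffman's algorithm. These are all the internal nodes of the Huffman tree except the $2^t-1$ heaviest.

**Theorem 4.** *For every source and every $d\ge0$, every Huffman code satisfies $r_d(\ell)\le4/f_{d+5}$. No smaller constant is valid for all sources.*

For the proof, fix a Huffman tree. Let $\sigma_i(k)$ be the total weight of the $k$ heaviest nodes of depth **at least** $i$, or of all such nodes if there are fewer than $k$. This is a nondecreasing concave function of $k$, and $\sigma_i(0)=0$.

The next lemma rests on Gallager's sibling property [12]: the non-root nodes of a Huffman tree can be listed by nonincreasing weight as consecutive pairs of siblings. Part (c) is the Fibonacci argument of Katona and Nemetz [13].

**Lemma 5.**

*(a) Every node is at least as heavy as every deeper node.*

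*(b) The total weight of the $k$ heaviest internal nodes of depth at least $i$ is $\sigma_{i+1}(2k)$. Consequently $\sigma_{i+1}(2k)\le\sigma_i(k)$.*

*(c) $\sigma_{j+1}(2)\le2/f_{j+3}$ for all $j\ge0$.*

*Proof of Lemma 5.* (a) A deeper and heavier node is not a descendant of the shallower one. Exchanging the two subtrees would reduce the expected length, which is impossible.

(b) Restrict Gallager's list to the nodes of depth at least $i+1$. It still consists of consecutive sibling pairs. The parents of its first $k$ pairs are the $k$ heaviest internal nodes of depth at least $i$.

(c) Take an internal node of depth $h\ge j$. Let $w_0=1,w_1,\dots,w_h$ be the weights on the path from the root to this node, and let $w_{h+1}\ge w_h/2$ be the weight of its heavier child. Applying (a) to the siblings of the nodes on the path gives $w_{i-1}\ge w_i+w_{i+1}$. Hence $1\ge f_{h+3}w_h/2$. Now use (b) with $k=1$. ∎

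*Proof of Theorem 4.* Fix $t$, and put $\tau=t+d$ and $\Delta=C_\tau(\ell)-L_t$. Let $a$ be the number of internal nodes of depth $\tau$, and let $b$ be the number of internal nodes of smaller depth. Truncating the tree at depth $\tau$ shows that $b\ge a-1$. By Lemma 5(a), these $b$ nodes are the heaviest internal nodes.

If $b\ge2^t-1$, then $\Delta\le0$. This covers $t\le1$. Otherwise $\Delta$ is the total weight of the $2^t-1-b$ heaviest internal nodes of depth at least $\tau$, and there are at most $2^t-a$ of them. Write $\sigma=\sigma_{\tau+1}$. There are two cases.

1. If $a>2^{t-1}$, Lemma 5(b) and concavity give $\Delta\le\sigma(2^t)\le2\sigma(2^{t-1})$.
2. If $a\le2^{t-1}$, the $a$ internal nodes of depth $\tau$ come first and weigh $\sigma(2a)$. At most $2^t-2a$ further nodes are counted, and all of them are deeper. By concavity,
$$\Delta\le\sigma(2a)+\sigma(2^t-2a)\le2\sigma(2^{t-1}).$$

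In both cases, applying Lemma 5(b) $t-2$ times and then Lemma 5(c) gives
$$\Delta\le2\sigma_{\tau+1}(2^{t-1})\le2\sigma_{d+3}(2)\le4/f_{d+5}.$$

For sharpness, take $2^t$ equal weights with sum $2-\varepsilon$, where $0<\varepsilon<1$, together with the $d+2$ weights $f_2,\dots,f_{d+3}$. Normalize by their total, $f_{d+5}-\varepsilon$. Huffman's algorithm first merges the equal weights into one node and then attaches the other weights one at a time. Each of the $2^t$ equal symbols receives length $t+d+2$, so
$$C_{t+d}(\ell)\ge\frac{2(2-\varepsilon)}{f_{d+5}-\varepsilon}.$$
On the other hand, $L_t$ is the weight of the first $d+2$ merges, which is $O(2^{-t})$. Let $t\to\infty$ and then $\varepsilon\to0$. ∎

### 3.2 Ideal lengths

To improve on the Huffman code, we shorten the codewords of rare symbols, since these are the ones still charged when $t$ is large. Define
$$g(u)=\log\big(e\max\{u,\rho_d\}\big),\qquad G(s)=\int_0^sg\,du .$$
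Then
$$\int_0^12^{-g}du=\frac{1+\ln(1/\rho_d)}e=2^d,\qquad G(s)\le s\log s+\pi_d.\tag{3}$$
The inequality is an equality for $s\ge\rho_d$. On $[0,\rho_d]$, the function $G$ is the tangent at $\rho_d$ to the convex right-hand side.

> **Algorithm 1.** Input: $P$ and $d$.
> 1. Sort the probabilities and compute $u_0,\dots,u_n$.
> 2. With $y=\imath+g+d$, compute $\Phi_x=\int_0^{u_x}y\,du$ for $0\le x\le n$.
> 3. Find the least concave majorant of the points $(u_x,\Phi_x)$.
> 4. Output its slope on $(u_{x-1},u_x)$ as $\ell(x)$.

Step 3 is the pool-adjacent-violators procedure [14], so the algorithm takes $O(n)$ real operations after sorting. For $P=(1,1,1,4)/7$ and $d=0$, it pools the first three symbols and returns approximately $(2.19,2.19,2.19,1.72)$.

**Theorem 6.** *For every source and every $d\ge0$, Algorithm 1 returns ideal lengths with $C_{t+d}(\ell)\le\tilde L_t+\pi_d$ for all $t$. Moreover, $\sup_P\tilde R_d(P)=\pi_d$.*

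We first check that the output is admissible.

**Lemma 7.** *The output of Algorithm 1 satisfies Kraft's inequality.*

*Proof of Lemma 7.* Let $\alpha<\beta$ index consecutive points touched by the majorant. Then $\ell$ equals a constant $\bar\ell$ on $I=(u_\alpha,u_\beta]$. For $\alpha\le x\le\beta$, the numbers $B_x=\int_{u_\alpha}^{u_x}(y-\bar\ell)\,du$ are nonpositive, and $B_\alpha=B_\beta=0$. Summation by parts gives
$$\int_I2^\imath(y-\bar\ell)\,du=\sum_{\alpha<x<\beta}\Big(\frac1{p_x}-\frac1{p_{x+1}}\Big)B_x\le0 .$$
Since $2^{-y}\ge2^{-\bar\ell}\big(1-(y-\bar\ell)\ln2\big)$, it follows that $\int_I2^{\imath-\ell}du\le\int_I2^{\imath-y}du$. Sum over the intervals $I$. By (3), the right-hand sides add up to one. ∎

*Proof of Theorem 6.* The function $\ell$ is nonincreasing. Hence $\{\ell>t+d\}=(0,s]$, where $s$ is a point of contact of the majorant. Let $\ell'$ be any ideal length function. By (3) and Lemma 2,
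$$C_{t+d}(\ell)=\int_0^s(\imath-t)\,du+G(s)\le\int_0^s(\imath-t)\,du+s\log s+\pi_d\le C_t(\ell')+\pi_d .$$
The matching lower bound on $\sup_P\tilde R_d(P)$ is Theorem 9(iv) below. ∎

**Remark 8.** For $d\ge1$, run Algorithm 1 with $d-1$ and round up. This gives a prefix code with $r_d\le\pi_{d-1}$. Together with Theorem 9(i), we obtain
$$\pi_d\le\sup_PR_d(P)\le\pi_{d-1}.$$
Thus the doubly exponential decay holds for prefix codes uniformly over all sources.

For $d=0$ we have $2/5\le\sup_PR_0(P)\le4/5$. The upper bound is Theorem 4. For the lower bound, take one symbol of probability $3/5$ and $2^t$ equally likely light symbols. Let $j$ be the length assigned to the heavy symbol. Kraft's inequality, with the bound $2^{-k}\ge1-k/2$ for integers $k$, shows that the light symbols have average length at least $t+2^{1-j}$.

If $j=1$, then $C_t\ge2/5$, while $L_t\to0$ as $t\to\infty$. If $j\ge2$, comparison with the lengths $1$ and $t+1$ gives
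$$C_0-L_0\ge\tfrac35(j-1)-\tfrac25(1-2^{1-j})\ge\tfrac25 .$$

## 4 The Block Coding Problem

Fix a non-uniform $P$. Let $M$ be the least positive integer such that $M\log(P(a)/P(b))$ is an integer for all letters $a,b$. Put $M=\infty$ if $P$ is irrational. From now on, the notation of Section 2 refers to $P^m$. If $M<\infty$, every value of $\imath$ lies in $\theta_m+M^{-1}\mathbb Z$, where $\theta_m=m\log(1/P(a))$ for a fixed letter $a$.

### 4.1 The price function

Fix $\theta\in\mathbb R$. Let $\langle v\rangle$ be the point of $-\theta+M^{-1}\mathbb Z$ nearest to $v$, with ties rounded up. If $M=\infty$, let $\langle v\rangle=v$. Define
$$K(c)=\int_{c-1/2}^{c+1/2}2^{-\langle v\rangle}dv,\qquad W(c)=2^{-\langle c+1/2\rangle}.$$
We will see that $K(c)$ is the Kraft sum needed, per unit of probability, by integer lengths that exceed $\imath$ by $c$ on average.

Since $K'=-W$ almost everywhere, $K$ is convex and strictly decreasing. Also $2^{-c}\le K(c)\le2^{1-c}$, because $\langle v\rangle$ has mean $c$ and is at least $c-1$ on the interval of integration. Put
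$$F(s)=sK^{-1}(1/s),\qquad F(0)=0 .$$
This function is the perspective of the convex function $K^{-1}$, so it is convex. It is continuous and satisfies $s\log s\le F(s)\le s\log s+s$. Hence its right derivative satisfies
$$F'(u)\le\frac{F(2u)-F(u)}u\le\log u+4,$$
and so $K(F'(u))\ge1/(16u)$. Therefore the left side of
$$\int_0^1K\big(\max\{\gamma,F'(u)\}\big)\,du=2^d\tag{4}$$
decreases continuously and strictly from $\infty$ to $0$ as $\gamma$ increases. Let $\gamma$ be the unique solution, and define
$$c^*(u)=\max\{\gamma,F'(u)\},\qquad \Pi=\Pi_d(M,\theta)=\max_{0\le s\le1}\big(\gamma s-F(s)\big).$$

The function $c^*$ is bounded and nondecreasing. Let $s^*$ attain the maximum above; it is positive because $F'(0+)=-\infty$. Then $c^*=\gamma$ on $(0,s^*)$ and $c^*=F'$ on $(s^*,1)$. Consequently
$$\int_0^sc^*du\le F(s)+\Pi\quad\text{on }[0,1],\qquad\text{with equality on }[s^*,1].\tag{5}$$

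For finite $M$, let $K_0,F_0$ be the functions corresponding to $\theta=0$. Then $K(c)=2^\theta K_0(c+\theta)$ and $F(s)=2^{-\theta}F_0(2^\theta s)-\theta s$. With $\gamma'=\gamma+\theta$, the definitions become
$$\int_0^{2^\theta}K_0\big(\max\{\gamma',F_0'(v)\}\big)dv=2^d,\qquad \Pi=2^{-\theta}\max_{0\le v\le2^\theta}\big(\gamma'v-F_0(v)\big).\tag{6}$$
This shows that $\Pi$ is continuous in $\theta$. By construction, it has period $1/M$.

**Theorem 9.** *Let $P$ be a non-uniform distribution with positive probabilities on a finite alphabet, and fix an integer $d\ge0$. The following hold as $m\to\infty$.*

*(i) If $M=\infty$, then $R_d(P^m)\to\pi_d$.*

*(ii) If $M<\infty$, then $R_d(P^m)=\Pi_d(M,\theta_m)+o(1)$. For $M=1$, the limit exists and equals $2^{2-2^{d+2}}$.*

*(iii) If $M=\infty$ and $\ell_m$ are prefix codes whose expected length is within $o(1)$ of the minimum, then $r_d(\ell_m)\to2^{-d}(\log e)/e$.*

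*(iv) For every $M$, $\tilde R_d(P^m)\to\pi_d$.*

### 4.2 The cost of integer lengths

The proof needs three lemmas. When $M<\infty$, compactness and the continuity of $\Pi$ allow us to work along a subsequence on which $\theta_m\to\theta$ modulo $1/M$. In that case let $\Theta$ be uniform on $\{\theta+j/M:0\le j<M\}$. When $M=\infty$, let $\Theta$ be uniform on $[0,1)$.

**Lemma 10.** *For every fixed $B$, we have $\sup_t\mathbb P[|\imath-t|\le B]\to0$. The pair $(U,\ \imath(U)\bmod1)$ converges in law to $(U,\ \Theta\bmod1)$, with $\Theta$ independent of $U$.*

*Proof.* Let $H$, $V>0$ and $\chi$ be the mean, variance and characteristic function of the self-information of one letter. By the central limit theorem, $N_m=(\imath-mH)/\sqrt{mV}$ converges in law to a standard normal variable $N$. This gives the first claim.

For real $\omega$ and integer $h$,
$$\big|\mathbb E\exp(\mathrm i\omega N_m+2\pi\mathrm ih\,\imath)\big|=\big|\chi\big(2\pi h+\omega/\sqrt{mV}\big)\big|^m .$$
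Now $|\chi(2\pi h)|=1$ exactly when $M$ divides $h$; for $M=\infty$ this means $h=0$. For all other $h$, the expression above tends to zero. When $M$ divides $h$, the factor $\exp(2\pi\mathrm ih\,\imath)$ is deterministic and tends to $\mathbb E\exp(2\pi\mathrm ih\Theta)$. Hence $(N_m,\imath\bmod1)$ converges in law to $(N,\Theta\bmod1)$, with independent coordinates.

Finally, $N_m(u)$ is nonincreasing in $u$. Convergence of quantiles gives $Q(N_m(u))\to u$ for $0<u<1$, where $Q$ is the normal tail function. The second claim follows. ∎

In particular, the gaps $s_t-s_{t+1}$ tend to zero uniformly. Since $s_0=1$ and $s_t=0$ for large $t$, the points $s_t$ become dense in $[0,1]$.

For $w>0$, define
$$\psi(z,w)=\min_{l\in\mathbb Z}\big(w(l-z)+2^{z-l}\big).$$
This function is continuous and has period one in $z$.

**Lemma 11.** *Let $c:(0,1]\to\mathbb R$ be bounded and continuous almost everywhere.*

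*(a) There are integer-valued functions $\lambda_m$ on $\mathcal X^m$ such that*
$$\sum_x2^{-\lambda_m(x)}\to\int_0^1K(c)\,du,\qquad C_t(\lambda_m)=D_t+\int_0^{s_t}c\,du+o(1)$$
*uniformly in $t$. If $M=\infty$, one can take $\lambda_m(x)=\lfloor\imath(x)+c(u_x)+\frac12\rfloor$.*

*(b) Uniformly in $s\in[0,1]$,*
$$\int_0^s\psi\big(\imath,W(c)\big)\,du\to\int_0^s\big(W(c)\,c+K(c)\big)\,du .$$

*Proof.* Let $\xi$ be uniform on $[-\frac1{2M},\frac1{2M}]$ and independent of $\Theta$, with $\xi=0$ if $M=\infty$. For a real number $c$, put
$$Y_c=\lfloor\Theta+c+\xi+\tfrac12\rfloor-\Theta .$$
If $M<\infty$ and $y\in-\theta+M^{-1}\mathbb Z$, then $\mathbb P[Y_c=y]$ is the length of $[y-\frac1{2M},y+\frac1{2M}]\cap[c-\frac12,c+\frac12]$. So $Y_c$ has the law of $\langle v\rangle$ for $v$ uniform on $[c-\frac12,c+\frac12]$, and this also holds for $M=\infty$. Therefore
$$\mathbb EY_c=c,\qquad\mathbb E2^{-Y_c}=K(c).\tag{7}$$

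(a) Let $\xi_x$ be independent copies of $\xi$, and put
$$\lambda_m(x)=\lfloor\imath(x)+c(u_x)+\xi_x+\tfrac12\rfloor .$$
Then $|\lambda_m-\imath|\le B$, where $B=\sup|c|+1$. Let $h(y)$ be either $y$ or $2^{-y}$, and consider $\int_0^sh(\lambda_m-\imath)\,du$ for fixed $s$.

Its variance is $O(\max_xP^m(x))$, which tends to zero. Its mean tends to $\int_0^s\mathbb Eh(Y_{c(u)})\,du$, by Lemma 10 and the continuous mapping theorem. Here we use that $u_x-u\to0$ uniformly on the interval of $x$, and that the discontinuities of the integrand form a null set for the limiting law.

The functions $A_{\lambda_m}$ are uniformly Lipschitz. By (7), we can therefore fix realizations for which the Kraft sums converge as claimed and $A_{\lambda_m}(s)\to\int_0^sc\,du$ uniformly in $s$. The formula for $C_t$ now follows from Lemma 10 and the pointwise bound
$$\big|(\lambda_m-t)_+-(\imath-t)_+-(\lambda_m-\imath)\mathbf 1\{\imath>t\}\big|\le B\,\mathbf 1\{|\imath-t|\le B\}.$$

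(b) For a real number $c$, put $y_0=\langle c-\frac12\rangle$. Then $Y_c\in[y_0,y_0+1]$ almost surely, and $W(c)=2^{-y_0-1}$. The convex function $y\mapsto W(c)y+2^{-y}$ takes equal values at $y_0$ and $y_0+1$. Hence $Y_c$ minimizes it over $\mathbb Z-\Theta$. By (7),
$$\mathbb E\psi(\Theta,W(c))=W(c)\,c+K(c).$$
Lemma 10 gives the claim for each $s$. The convergence is uniform because the integrands are bounded. ∎

We can now evaluate the cost of an encoder that knows $t$.

**Lemma 12.** *Uniformly in $t$, we have $L_t=D_t+F(s_t)+o(1)$.*

*Proof.* By compactness, it suffices to consider $t=t(m)$ with $s_t\to s$ for some $s\in[0,1]$.

Suppose $s>0$, and put $c_s=K^{-1}(1/s)$. Apply Lemma 11(a) to the function equal to $c_s+\varepsilon$ on $(0,s]$ and to a constant on $(s,1]$. If this constant is large, the limiting Kraft sum is less than one. Hence $L_t\le D_t+F(s)+\varepsilon+o(1)$ for every $\varepsilon>0$.

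Conversely, Kraft's inequality and Lemma 11(b) show that every prefix code satisfies
$$W(c_s)A_\ell(s_t)+1\ge\int_0^{s_t}\psi(\imath,W(c_s))\,du=W(c_s)F(s)+1+o(1).$$
Together with (1), this gives $L_t\ge D_t+F(s)-o(1)$.

If $s=0$, the upper bound follows from Lemma 11(a) with $c\equiv2$. The lower bound follows from (1) and (2). ∎

**Remark 13.** For $M=\infty$ and $t=0$, Lemma 12 gives the limiting Huffman redundancy $\log\log e-\frac12\approx0.0288$. This is smaller than the value $\frac32-\log e\approx0.0573$ reported in [10], whose formulas we do not use. The smaller value can be checked directly with the rounding of [11]. For $b>\log\log e$, the lengths $\lfloor\imath+b\rfloor$ have limiting Kraft sum $2^{-b}\log e<1$ and limiting redundancy $b-\frac12$.

### 4.3 Proof of Theorem 9

**Achievability.** Apply Lemma 11(a) to $c^*+\varepsilon$, and put $\ell_m=\lambda_m+d$. By (4), the limiting Kraft sum of $\ell_m$ is less than one. By (5) and Lemma 12, uniformly in $t$,
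$$C_{t+d}(\ell_m)=C_t(\lambda_m)\le L_t+\Pi+\varepsilon+o(1).$$
Thus $\limsup R_d(P^m)\le\Pi$.

**Converse.** Let $\ell$ be any prefix code for $P^m$. Put $r=r_d(\ell)$ and $\lambda=\ell-d$, so that the Kraft sum of $\lambda$ is at most $2^d$. The error terms below do not depend on $\ell$. By (1) and Lemma 12,
$$A_\lambda(s_t)\le F(s_t)+r+o(1)\quad\text{for all }t.$$
Given $s\in(0,1]$, choose $t$ with $s_{t+1}<s\le s_t$, and put $\delta=s_t-s$. By (2),
$$A_\lambda(s)\le A_\lambda(s_t)+\delta\log(2^d/\delta),$$
where the last term is zero if $\delta=0$. Since $\delta\to0$ uniformly and $F$ is uniformly continuous on $[0,1]$,
$$A_\lambda(s)\le F(s)+r+o(1)\quad\text{uniformly on }[0,1].\tag{8}$$

We average (8) against a least favorable measure. The function $w(u)=W(c^*(u))$ is positive, nonincreasing, and equal to $W(\gamma)$ on $(0,s^*)$. Hence $w(u)=\mu([u,1])$ almost everywhere, for a measure $\mu$ on $[s^*,1]$ of total mass $W(\gamma)$. By Fubini's theorem, (8), and the equality case of (5),
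$$\int_0^1w\,(\lambda-\imath)\,du=\int A_\lambda\,d\mu\le\int_0^1w\,c^*du+W(\gamma)(r-\Pi)+o(1).$$
In the other direction, $\lambda$ is integer-valued, so Lemma 11(b) and (4) give
$$\int_0^1w\,(\lambda-\imath)\,du+2^d\ge\int_0^1\psi(\imath,w)\,du=\int_0^1w\,c^*du+2^d+o(1).$$
Comparing the two bounds gives $r\ge\Pi-o(1)$. Therefore $R_d(P^m)=\Pi+o(1)$.

**Part (i).** For $M=\infty$, we have $K(c)=\kappa2^{-c}$ with $\kappa=(\log e)/\sqrt2$. Hence $F(s)=s\log(\kappa s)$ and $F'(u)=\log(e\kappa u)$. By (3), equation (4) is solved by $\gamma=\log(e\kappa\rho_d)$. Thus
$$\Pi=\max_{0\le s\le1}s\log(e\rho_d/s)=\pi_d .$$

**Part (ii).** It remains to evaluate $\Pi$ for $M=1$. Here $K_0$ is the linear interpolation of $2^{-c}$ at the integers. It follows that $F_0(2^j)=j2^j$, and that $F_0$ has slope $j+2$ on $(2^j,2^{j+1})$.

By periodicity, assume $z=2^\theta\in[1,2)$. Put $k=2-2^{d+2}$ and $\gamma'=k+z$. Split the integral in (6) at $2^k$ and at $1$. Its value is
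$$\frac{3-z}4+\frac{-k}4+\frac{z-1}4=2^d,$$
so $\gamma'$ is the required solution. The maximum in (6) is attained at $v=2^k$, and
$$\Pi=z^{-1}\big((k+z)2^k-k2^k\big)=2^k .$$

**Part (iii).** Put $c_1=F(1)=\log\kappa$, $w=W(c_1)$, and $\ell^\circ=\lfloor\imath+c_1+\frac12\rfloor$. By hypothesis and Lemma 12, $A_{\ell_m}(1)\le c_1+o(1)$. Kraft's inequality and Lemma 11(b) then show that the nonnegative function
$$E_m=w(\ell_m-\imath)+2^{\imath-\ell_m}-\psi(\imath,w)$$
has integral tending to zero.

The integer $\ell^\circ$ attains the minimum defining $\psi(\imath,w)$, and it is the only minimizer unless $\imath+c_1+\frac12$ is an integer. Fix $\varepsilon\in(0,\frac12)$. By strict convexity of $wy+2^{-y}$, there is $\eta>0$, independent of $m$, with two properties:

- $E_m\ge\eta\,(|\ell_m-\ell^\circ|-1)$ everywhere;
- $E_m\ge\eta\,|\ell_m-\ell^\circ|$ wherever $\imath+c_1+\frac12$ is at distance at least $\varepsilon$ from $\mathbb Z$.

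By Lemma 10, $\limsup\mathbb E|\ell_m-\ell^\circ|\le2\varepsilon$. Since $\varepsilon$ is arbitrary, $\mathbb E|\ell_m-\ell^\circ|\to0$.

Consequently $C_{t+d}(\ell_m)=C_t(\ell^\circ-d)+o(1)$ uniformly in $t$. Lemma 11(a) with $c\equiv c_1-d$, together with Lemma 12, gives
$$C_{t+d}(\ell_m)-L_t=s_t\log(2^{-d}/s_t)+o(1).$$
The points $s_t$ become dense in $[0,1]$, and the maximum of $s\log(2^{-d}/s)$ is $2^{-d}(\log e)/e$.

**Part (iv).** For ideal lengths, use $K(c)=2^{-c}$ and $W(c)=2^{-c}\ln2$, and let the minimum in $\psi$ range over real $l$. Lemma 11(a) then holds with the real lengths $\lambda_m(x)=\imath(x)+c(u_x)$, and Lemma 11(b) is an identity. Lemma 12, achievability and the converse follow as before. The computation in part (i), with $\kappa=1$, gives the limit $\pi_d$. ∎

## 5 Conclusion

We determined the asymptotic price of not knowing the number of free bits for every non-uniform finite-alphabet memoryless source. For almost every such source it is $e^{1-e}$ nats per block, less than half of the $1/e$ nats lost by the Huffman code. For a single symbol, $e^{1-e}$ nats is the exact worst case with ideal lengths, and $4/5$ bit is the exact worst case of the Huffman code. We did not determine the single-symbol minimax constant for integer lengths; Remark 8 places it between $2/5$ and $4/5$.
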